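# Minimax Estimation of the Index in a Functional Varying-Coefficient Single-Index Model with Finite-Rank Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational imaging studies, the individual curves in a functional varying-coefficient single-index model may depend on the covariates. We find the minimax rate for the index vector when these curves have at most $r$ unknown components of arbitrary strength. We assume independent Gaussian measurement errors of constant variance, a twice differentiable non-flat link, an overlap condition, and that the constant function is separated from the span of the components. There are $n$ subjects and $M\le n^3$ equally spaced locations, with $M\to\infty$. The bound $r$ and the smoothness of the curves are known. The exponent of the rate depends on $r$. For $M\asymp n$ and curves with no smoothness, the rate is $n^{-(r+1)/(2r+1)}$. For twice differentiable curves, root-$n$ estimation is possible exactly when $M\gtrsim n^{1/2+(r-1)/(8r)}$. The optimal estimator does not recover the components. Under analogous conditions, we also obtain the minimax rate for a rank-one regressor in a Gaussian panel with interactive fixed effects of arbitrary strength.

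**Keywords:** Functional response; Interactive fixed effects; Minimax rate; Single index model; Unmeasured confounding; Weak factors.

## 1 Introduction

This paper asks how accurately the effect of clinical covariates on an image can be learned when the subject-specific part of the image is confounded with those covariates. For $i=1,\dots,n$, a response $y_i(s)$ is recorded at $s_m=(m-1/2)/M$, $m=1,\dots,M$, and follows

$$
y_i(s)=X_i^T\alpha(s)+g(Z_i^T\beta)+\eta_i(s)+\varepsilon_i(s). \tag{1}
$$

Here $X_i\in\mathbb R^p$ and $Z_i\in\mathbb R^q$ are observed, $\alpha$ and $g$ are unknown functions, $\beta$ is a unit vector, $\eta_i$ is an individual curve, and $\varepsilon_i$ is measurement error. This is one response component of the functional varying-coefficient single-index model (FVCSIM) of Li, Huang & Zhu (2017).

Those authors treat $\eta_i$ as a random effect unrelated to the covariates. They prove root-$n$ normality of an estimator of $\beta$ and reduce its variance by covariance weighting. Their application, to white matter in Alzheimer's disease, is observational. There $\eta_i$ collects unrecorded influences on the brain, which may well be related to age, education and diagnosis. We therefore let

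$$
\eta_i(s)=\sum_{l=1}^r\xi_{il}\psi_l(s), \tag{2}
$$

where the $\psi_l$ are unknown and the scores $\xi_i=(\xi_{i1},\dots,\xi_{ir})^T$ may depend on $(X_i,Z_i)$.

A special feature of (1) keeps $\beta$ estimable: the index has the same effect at every location. If the constant function is outside the span of the $\psi_l$, some weighted average over locations retains $g(Z_i^T\beta)$ and cancels $\eta_i$. These weights are unknown, however. A component too faint for principal component analysis to recover can still cause a bias far above $(nM)^{-1/2}$.

For $N,K\ge1$, define

$$
\tau(N,K)=\max\Big\{(NK)^{r/(4r+2)},\ (NK)^{1/4}(N\wedge K)^{-1/(4r)}\Big\}. \tag{3}
$$

Let $\nu\ge0$ be the smoothness of the curves, with $\nu=0$ meaning none. Let $K_*$ be the largest real $K\in[1,M]$ with $K^\nu\tau(n,K)\le\sqrt{nM}$. Under the Gaussian error, separation, overlap and smoothness assumptions of Section 3, with $M\to\infty$ and $M\le n^3$, we prove that the minimax rate for $\beta$ is

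$$
\delta=\delta_{n,M}=\tau(n,K_*)/\sqrt{nM}. \tag{4}
$$

Confounding of many responses has been handled by estimating hidden factors (Wang et al., 2017; Huang & Zhu, 2022) and by instruments (Wang et al., 2026). The closest theory concerns panels with interactive fixed effects, since an effect that is constant in $s$ is a regressor of rank one. Our results differ from that theory in three respects.

(i) We place no lower bound on factor strength. Bai (2009) and Yan & Wainwright (2024) obtain precise inference for factors that stand out from the noise. Zhu (2019) studies the limits of inference without strong factors, for single entries and for panel regression.

(ii) We improve on the guarantees that hold uniformly over factor strength. Moon & Weidner (2026) allow low-rank regressors and obtain the rate $(n\wedge M)^{-1/2}$. Armstrong, Weidner & Zeleneev (2022) obtain faster rates for high-rank regressors, but for a rank-one regressor their bias bound is again of order at least $(n\wedge M)^{-1/2}$. Both papers allow more general errors than we do. With Gaussian errors, our rate is polynomially faster for every shape of panel.

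(iii) We prove a matching lower bound, which shows that the number of factors enters the exponent. To our knowledge this is new for the regression problem. It resembles the behavior of finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020).

Several tools are borrowed. Balancing over both subjects and locations appears in Arkhangelsky et al. (2021). Reducing a resolvent to a small block is standard for spiked matrices (Benaych-Georges & Nadakuditi, 2012). Extrapolating from heavily perturbed fits recalls Cook & Stefanski (1994), and Lemma 3 plays the role of the moment comparison in Wu & Yang (2020). We pass from linear functionals to $\beta$ by average derivatives (Härdle & Stoker, 1989), refined iteratively in the spirit of Hristache, Juditsky & Spokoiny (2001). The lower bound uses information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). The main new ingredients are a cancellation in a $2\times2$ determinant and a least favorable family whose components form a closed loop.

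Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 The Estimation Procedure

We first solve a matrix problem and then reduce (1) to it.

### 2.1 Pilot and Refined Estimation of One Entry

Suppose that we observe $Y=A+E$, with rows $0,\dots,N$ and columns $0,\dots,K$. The entries of $E$ are independent $N(0,\sigma^2)$, and

$$
A=\begin{pmatrix}A_{00}&A_{01}\\A_{10}&A_{11}\end{pmatrix}
=\begin{pmatrix}\theta+a^TSb&a^TS\\ Sb+e&S\end{pmatrix},\qquad \operatorname{rank}(S)\le r. \tag{5}
$$

The target is the scalar $\theta$. The $N\times K$ matrix $S$ and the vectors $a,b,e$ are unknown, and $e$ will carry approximation errors. Write $\tau=\tau(N,K)$ and $\Lambda=(NK)^{1/4}$, so that $1\le\tau\le\Lambda$.

For any real matrix $A$ and complex $u,v$ with positive imaginary parts, put

$$
\mathcal H(A;u,v)=\begin{pmatrix}-uI&A\\A^T&-vI\end{pmatrix}.
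$$

Let $W(A;u,v)$ be its Schur complement onto the two indices belonging to row $0$ and column $0$ of $A$. With $\kappa=-uv$,

$$
W(A;u,v)=\begin{pmatrix}-u\{1+Q(\kappa)\}&T(\kappa)\\T(\kappa)&-v\{1+P(\kappa)\}\end{pmatrix}, \tag{6}
$$

where

$$
\begin{aligned}
T(\kappa)&=A_{00}-A_{01}(A_{11}^TA_{11}+\kappa I)^{-1}A_{11}^TA_{10},\\
Q(\kappa)&=A_{01}(A_{11}^TA_{11}+\kappa I)^{-1}A_{01}^T,\\
P(\kappa)&=A_{10}^T(A_{11}A_{11}^T+\kappa I)^{-1}A_{10}.
\end{aligned}
$$

Thus $T(\kappa)$ is a ridge-adjusted effect. We estimate $W$ at penalties of size $\Lambda^2$ and extrapolate to smaller penalties.

**Step 1.** Let $d_l(\cdot)$ denote the $l$th largest singular value. Set

$$
\hat\sigma^2=\frac{\sum_{l=r+1}^{(N\wedge K)-r}d_l(Y_{11})^2}{\{(N\wedge K)-2r\}(N\vee K)},\qquad \bar Y=Y/\hat\sigma .
$$

**Step 2.** For $j=1,\dots,2r+1$, let $\zeta_j=(N\vee K)+10j\Lambda^2\mathrm i$, where $\mathrm i^2=-1$, and let $z_j$ be its square root in the first quadrant. Compute $\hat W_j=W(\bar Y;z_j,z_j)$ and

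$$
u_j=z_j+z_j\operatorname{tr}(\bar Y_{11}^T\bar Y_{11}-\zeta_jI)^{-1},\qquad
v_j=z_j+z_j\operatorname{tr}(\bar Y_{11}\bar Y_{11}^T-\zeta_jI)^{-1}.
$$

The *pilot estimator* is $\tilde\theta=\hat\sigma\operatorname{Re}(\hat W_1)_{12}$.

**Step 3.** For a candidate $(\theta,a,b,e,S)$ with matrix $A$ as in (5), put

$$
\bar d=\tau\vee(\|S\|\wedge\Lambda),\qquad D_1=1+\bar d/\sqrt K,\qquad D_2=1+\bar d/\sqrt N,
$$

where $\|S\|$ is the operator norm. Define the criterion

$$
\mathcal C=\|a\|+\|b\|+\frac{\|e\|}{\tau}
+\max_{j,k,k'}\frac{\big|\{\hat W_j-W(A;u_j,v_j)\}_{kk'}\big|}{D_kD_{k'}}. \tag{7}
$$

Choose a candidate whose criterion is within $1$ of the infimum. The *refined estimator* $\hat\theta$ is $\hat\sigma$ times its value of $\theta$.

By (9) below, this search involves only $4r+2$ real parameters.

### 2.2 The Index Parameter Vector

If $K_*=M$, let $\mathcal V=\mathbb R^M$. Otherwise let $\mathcal V$ consist of the grid values of piecewise polynomials of degree at most $\lceil\nu\rceil-1$ on $\lceil K_*\rceil$ equal intervals. Let $O_2$ have orthonormal columns spanning $\mathcal V$, the first being $\mathbf 1/\sqrt M$.

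With $c_0$ and $L$ as in Section 3, take a finite $c_0/(4L)$-net of the ball $\{\|\mathbf z\|\le1/2\}\subset\mathbb R^q$. For each net point, choose a smooth probability density supported within distance $c_0/(4L)$ of it. Call this family $\Omega$. For $f(\mathbf z)=g(\mathbf z^T\beta)$ and $\omega\in\Omega$,

$$
-\int f\,\nabla\omega=\beta\int \dot g(\mathbf z^T\beta)\,\omega(\mathbf z)\,d\mathbf z. \tag{8}
$$

Set $t_0=\lceil\log_2q\rceil$ and split the subjects into nearly equal folds $t=0,\dots,t_0+1$. Process the folds in turn.

**Step 1.** For $t=0$, cut $\mathcal Q=[-1,1]^q$ into $\lfloor n^{1/(2q)}\rfloor^q$ equal cubes. For $t\ge1$, let $\mathcal Q$ be this cube rotated about the origin so that an edge is parallel to $\hat\beta^{(t-1)}$, and cut it across that edge into $\lceil n^{7/8}\rceil$ equal slabs. Let $\mathcal U$ be the space of functions on $\mathcal Q$ that are affine on each piece. Retain the subjects of fold $t$ with $Z_i\in\mathcal Q$.

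**Step 2.** For each $\omega\in\Omega$ and $k\le q$, write $\Theta(h)=-\int h\,\partial_k\omega$. Let $\ell$ be the shortest vector, indexed by the retained subjects, such that

$$
\sum_i\ell_iX_i=0,\qquad \sum_i\ell_ih(Z_i)=\Theta(h)\quad\text{for all }h\in\mathcal U .
$$

It lies in the span $\mathcal L$ of the columns of $X$ and the vectors $(h(Z_i))_i$, $h\in\mathcal U$. Let the columns of $O_1$ be $\ell/\|\ell\|$ followed by an orthonormal basis of $\mathcal L^\perp$.

**Step 3.** Apply Section 2.1 to $Y=O_1^T\{y_i(s_m)\}_{i,m}O_2$. Estimate $\Theta(f)$ by $\|\ell\|M^{-1/2}\tilde\theta$ if $t\le t_0$, and by $\|\ell\|M^{-1/2}\hat\theta$ if $t=t_0+1$.

**Step 4.** Among the resulting estimates of the vectors (8), take the longest. Scale it to unit length with nonnegative first coordinate, and call it $\hat\beta^{(t)}$.

The final estimator is $\hat\beta=\hat\beta^{(t_0+1)}$. If any step is undefined, return a fixed unit vector.

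## 3 Asymptotic Properties

Fix $p$, $q\ge2$, $r\ge1$, $\nu\ge0$, $c_0\in(0,1)$ and $L>1$. Write $\|h\|_M^2=M^{-1}\sum_mh(s_m)^2$ and $\mathbb B=\{\|\mathbf z\|\le\sqrt q\}$. Let $\|\cdot\|_{C^\nu}$ be the Hölder norm on $[0,1]$, based on derivatives up to order $\lceil\nu\rceil-1$. The class $\mathcal P$ consists of all models (1)–(2) satisfying the following assumptions.

**(C1) Sampling.** The triples $(X_i,Z_i,\xi_i)$ are i.i.d. The $\varepsilon_i(s_m)$ are i.i.d. $N(0,\sigma^2)$ and independent of these triples, with unknown $\sigma\in[1/L,L]$.

**(C2) Separation.** $\|1-\psi\|_M\ge c_0$ for every $\psi$ in the span of $\psi_1,\dots,\psi_r$.

**(C3) Overlap.** The conditional law of $Z_i$ given $(X_i,\xi_i)$ is at least $c_0$ times the uniform law on $\mathbb B$.

**(C4) Index and link.** $\|\beta\|=1$ and $\beta_1\ge c_0$. On $[-\sqrt q,\sqrt q]$ we have $|\dot g|,|\ddot g|\le L$. Also $\max_{|t|\le1/2}|\dot g(t)|\ge c_0$.

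**(C5) Curves.** If $\nu>0$, then $E\|\eta_i\|_{C^\nu}^2\le L^2$.

No condition is placed on $\alpha$, and no eigenvalue gap or lower bound on eigenvalues is needed. The sine and cosine components in the simulations of Li, Huang & Zhu (2017) satisfy (C2) on our grid.

**Theorem 1.** *Let $n\to\infty$ and $M\to\infty$, and define $\delta$ by (4).*

*(i) If $M\le n^3$, the estimator of Section 2.2 satisfies*

$$
\lim_{C\to\infty}\limsup_{n}\ \sup_{\mathcal P}\Pr(\|\hat\beta-\beta\|>C\delta)=0 .
$$

*(ii) There is $c>0$ such that, with the infimum taken over all estimators,*

$$
\liminf_n\ \inf_{\check\beta}\sup_{\mathcal P}\Pr(\|\check\beta-\beta\|\ge c\delta)\ge1/3 .
$$

For $M\asymp n$, the rates are as follows.

| | $r=1$ | $r=2$ | $r=3$ | general $r$ |
|---|---|---|---|---|
| $\nu=0$ | $n^{-2/3}$ | $n^{-3/5}$ | $n^{-4/7}$ | $n^{-(r+1)/(2r+1)}$ |
| $\nu=2$ | $n^{-3/4}$ | $n^{-12/17}$ | $n^{-9/13}$ | $n^{-6r/(9r-1)}$ |

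The theorem also determines the image resolution needed to retain the root-$n$ rate under confounding.

**Corollary 1.** *Let $M\to\infty$ with $M\le n^3$. An estimator of $\beta$ that is root-$n$ consistent uniformly over $\mathcal P$ exists if and only if*

$$
M\gtrsim n^{\gamma},\qquad \gamma=\frac12+\frac{r-1}{2\max(r+1,\,2r\nu)} .
$$

Neither (C2) nor (C3) can simply be deleted. Take $g(t)=t$, $Z_i$ uniform on $\mathbb B$, and $\beta_\pm=(\sqrt{1-c^2},\mp c,0,\dots,0)^T$ for a small fixed $c$. The curves $\eta_i=c(U_i\pm Z_{i2})$, with $U_i$ an independent Laplace variable of large scale, violate only (C2). The curves $\eta_i(s)=cZ_{i2}\{\pm1+R\cos(2\pi s)\}$, with $R$ large, violate only (C3). In each example the two signs give the same law of the data.

Weighting by the true covariance does not remove the difficulty. Let $\eta_i=M^{-1/2}\xi_i(1+V)$, where $V$ has grid mean zero and $\|V\|_M=\operatorname{var}(\xi_i)=\sigma=1$. The generalized least squares average over locations has weight function $1-V/2$, so it retains $\xi_i/(2\sqrt M)$. This leaves confounding of order $M^{-1/2}$, whereas $\delta=o(M^{-1/2})$ for $M\le n$.

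The next result has a fixed design and a linear effect. It covers a binary diagnosis with a constant effect along the curve, and a block treatment in a panel.

**Theorem 2.** *Observe the $n\times M$ matrix $\theta xw^T+\Gamma+E$, where $x$ and $w$ are known, $\|x\|^2=n$, $\|w\|^2=M$, and $E$ has i.i.d. $N(0,\sigma^2)$ entries. Let $\Gamma$ range over nonrandom matrices of rank at most $r$ such that $x/\sqrt n$ and $w/\sqrt M$ are at distance at least $c_0$ from its column and row spaces, respectively. As $n\wedge M\to\infty$, the minimax rate for $\theta\in\mathbb R$, in the sense of Theorem 1, is*

$$
\sigma\max\Big\{(nM)^{-(r+1)/(4r+2)},\ (nM)^{-1/4}(n\wedge M)^{-1/(4r)}\Big\}.
$$

*It is attained without knowledge of $\sigma$ or $c_0$.*

This rate is at most $\sigma(n\wedge M)^{-(r+1)/(2r+1)}$. For $M\asymp n$, singular vectors begin to carry information about a factor at singular values of order $\sigma\sqrt n$ (Benaych-Georges & Nadakuditi, 2012). A factor of that size can bias $\theta$ by order $\sigma n^{-1/2}$. The estimator therefore corrects for factors well below the spectral threshold.

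## 4 Discussion

Under (C1)–(C5), the index of FVCSIM can be estimated despite unmeasured confounding, and on a sufficiently fine grid the rate is faster than root-$n$. Each additional component allowed in the individual curves worsens the exponent. In the least favorable family, the sign of the effect is encoded in a chain that passes through all $r$ components, and it can be learned only by following the whole chain.

The results have several limits. Condition (C2) excludes a pure random intercept, and (C3) requires continuously varying index covariates. The proof of the upper bound uses Gaussian errors of constant variance and a fixed, known bound $r$. We treat $\alpha$ and $g$ as nuisance parameters and make no claim about their optimal estimation. We have not optimized constants or studied finite-sample performance.

## Appendix

Constants $C$ depend only on the fixed parameters, and all $O_p$ statements are uniform over the class under consideration.

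### A.1 The Matrix Problem

**Lemma 1.** *If $|\zeta-\zeta_j|\le\Lambda^2$ and $z=\sqrt\zeta$, then $|z|\asymp\sqrt{N\vee K}$ and $\operatorname{Im}z\gtrsim\sqrt{N\wedge K}$. For every data set, $u_j$ and $v_j$ have imaginary parts at least $\operatorname{Im}z_j$, and, with $\kappa_j=-u_jv_j$,*

$$
|\kappa_j+10j\Lambda^2\mathrm i|\le4\Lambda^2,\qquad |u_j|\asymp\sqrt N,\qquad |v_j|\asymp\sqrt K .
$$

*In particular, the $\kappa_j$ are at least $2\Lambda^2$ apart, and $|d^2+\kappa_j|\asymp d^2+\Lambda^2$ for real $d$.*

*Proof.* By transposition, assume $K\le N$, so that $K\le\Lambda^2\le N$. The first claim follows from $|\zeta|\asymp N$ and $\operatorname{Im}z\ge\operatorname{Im}\zeta/(2|z|)$. The claim on imaginary parts follows from

$$
2z/(d^2-z^2)=(d-z)^{-1}+(-d-z)^{-1}.
$$

Let $\mu=\operatorname{tr}(\bar Y_{11}^T\bar Y_{11}-\zeta_jI)^{-1}$. Then $|\mu|\le K/(10j\Lambda^2)$, so $|\mu|\le0.1$, $N|\mu|\le0.1\Lambda^2$ and $|\mu\zeta_j|\le1.1\Lambda^2$. We have $u_j=z_j(1+\mu)$ and $v_j=u_j-(N-K)/z_j$. Hence

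$$
u_jv_j-10j\Lambda^2\mathrm i=K+\mu\zeta_j(2+\mu)-\mu(N-K),
$$

which has modulus at most $4\Lambda^2$. Finally, $|u_j|\asymp\sqrt N$ and $|v_j|=|\kappa_j|/|u_j|\asymp\sqrt K$. ∎

**Lemma 2.** *In (5), let $\sigma=1$, $\|a\|,\|b\|\le B$ for a fixed $B$, and $N\wedge K\to\infty$. Put $d_*=\|S\|\wedge\Lambda$ and*

$$
\phi_1=1+\frac{d_*}{\sqrt K},\qquad \phi_2=1+\frac{d_*+\|e\|}{\sqrt N}+\frac{\|e\|}{\Lambda}.
$$

*Then $\hat\sigma^2=1+O_p(\Lambda^{-2})$ and $\{\hat W_j-W(A/\hat\sigma;u_j,v_j)\}_{kk'}=O_p(\phi_k\phi_{k'})$.*

*Proof. The variance.* With probability at least $1-2e^{-t^2/2}$, all singular values of $E_{11}$ lie within $\sqrt{N\wedge K}+t$ of $\sqrt{N\vee K}$ (Davidson & Szarek, 2001). Their squares are therefore uniformly $(N\vee K)+O_p(\Lambda^2)$. Weyl's inequality gives

$$
d_{l+r}(E_{11})\le d_l(Y_{11})\le d_{l-r}(E_{11}).
$$

So the numerator of $\hat\sigma^2$ lies between two quantities, each equal to $\|E_{11}\|_F^2$ minus $2r$ squared singular values. Since $\|E_{11}\|_F^2=NK+O_p(\Lambda^2)$, the first claim follows.

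*Reduction to a small block.* Rotations of rows $1,\dots,N$ and of columns $1,\dots,K$ preserve $W$, $u_j$, $v_j$, $\hat\sigma$ and the law of $E$. We may thus assume that $A$ vanishes outside its leading $(r+2)\times(r+2)$ block $A^\circ$. Write

$$
Y=\begin{pmatrix}A^\circ+E^\circ&F_1\\F_2&V\end{pmatrix},
$$

where $E^\circ,F_1,F_2,V$ are independent standard Gaussian matrices.

For $|\zeta-\zeta_j|\le\Lambda^2$ and $z=\sqrt\zeta$, let $G=\mathcal H(V;z,z)^{-1}$, with blocks $G_{11},G_{12},G_{21},G_{22}$. This is the resolvent of a real symmetric matrix having at least $|N-K|$ zero eigenvalues. By Lemma 1,

$$
\|G\|_F^2\le\frac{2(N\wedge K)}{(\operatorname{Im}z)^2}+\frac{|N-K|}{|z|^2}\le C .
$$

Eliminating the indices of $V$ from $\mathcal H(Y;z,z)$ leaves

$$
\begin{aligned}
&\mathcal H(A^\circ+E^\circ;z,z)-\begin{pmatrix}F_1G_{22}F_1^T&F_1G_{21}F_2\\F_2^TG_{12}F_1^T&F_2^TG_{11}F_2\end{pmatrix}\\
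&\qquad=\mathcal H(A^\circ;z+\operatorname{tr}G_{22},\,z+\operatorname{tr}G_{11})+\Delta_0(\zeta).
\end{aligned}
$$

Given $V$, the entries of $\Delta_0$ are centered Gaussian quadratic or bilinear forms, plus entries of $E^\circ$. Hence $E\|\Delta_0(\zeta)\|_F^2\le C$. The entries are analytic in $\zeta$. By the mean value property, the supremum of $\|\Delta_0\|_F^2$ over the disc of radius $\Lambda^2/2$ is at most four times its average over the disc of radius $\Lambda^2$. This supremum is therefore $O_p(1)$.

Now take $\zeta=\hat\sigma^2\zeta_j$. It lies in the smaller disc with probability tending to one, because $|\zeta-\zeta_j|=O_p\{\Lambda^2/(N\wedge K)\}$. With $\tilde G=\mathcal H(Y_{11};z,z)^{-1}$,

$$
\hat\sigma u_j=z+\hat\sigma^2\operatorname{tr}\tilde G_{22},\qquad
\hat\sigma v_j=z+\hat\sigma^2\operatorname{tr}\tilde G_{11}.
$$

By block inversion, $\tilde G$ differs from $G$, padded with zeros, by a matrix of rank at most $2r+2$. The difference has norm at most $2/\operatorname{Im}z$. So the corresponding block traces differ by $o(1)$. Deleting the factors $\hat\sigma^2$ in the last display changes it by $O_p(\Lambda^{-2}\sqrt{N\vee K})=o_p(1)$.

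Divide by $\hat\sigma$. Since Schur complements can be taken in stages, $\hat W_j$ is the Schur complement of $\mathcal H^\circ+\Delta$, where

$$
\mathcal H^\circ=\mathcal H(A^\circ/\hat\sigma;u_j,v_j),\qquad\|\Delta\|=O_p(1).
$$

*Perturbation.* Order the two retained indices first and label them $\mathrm m$. Label the others $\mathrm o$. Let

$$
\Xi=\begin{pmatrix}I_2\\-(\mathcal H^\circ_{\mathrm{oo}})^{-1}\mathcal H^\circ_{\mathrm{om}}\end{pmatrix}.
$$

The triangular congruence that makes $\mathcal H^\circ$ block diagonal preserves these Schur complements. It yields

$$
\hat W_j-W(A/\hat\sigma;u_j,v_j)
=\Xi^T\{\Delta-\Delta_{\cdot\mathrm o}(\mathcal H^\circ_{\mathrm{oo}}+\Delta_{\mathrm{oo}})^{-1}\Delta_{\mathrm o\cdot}\}\Xi .
$$

The matrix in braces is $O_p(1)$, because $\|(\mathcal H^\circ_{\mathrm{oo}})^{-1}\|\le1/\operatorname{Im}z_j\to0$.

It remains to bound the columns of $\Xi$. Work on the event $1/2\le\hat\sigma\le2$, and absorb $1/\hat\sigma$ into $S$ and $e$. Up to sign and zero coordinates, the lower parts of the two columns are

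$$
\begin{pmatrix}S(S^TS+\kappa_jI)^{-1}S^Ta\\u_j(S^TS+\kappa_jI)^{-1}S^Ta\end{pmatrix},
\qquad
\begin{pmatrix}v_j(SS^T+\kappa_jI)^{-1}(Sb+e)\\S^T(SS^T+\kappa_jI)^{-1}(Sb+e)\end{pmatrix}.
$$

Lemma 1 and the inequality $d/(d^2+\Lambda^2)\le(d\wedge\Lambda)/\Lambda^2$ bound their norms by $C\phi_1$ and $C\phi_2$. ∎

For any candidate, take a singular value decomposition of $S$ with $r$ singular values $d_l\ge0$. Let $a_l,b_l,e_l$ be the coordinates of $a,b,e$ along the corresponding singular vectors, and let $e_0$ be the norm of the rest of $e$. Then

$$
\begin{gathered}
T(\kappa)=\theta+\sum_{l=1}^ra_l\frac{\kappa d_lb_l-d_l^2e_l}{d_l^2+\kappa},\qquad
Q(\kappa)=\sum_{l=1}^r\frac{a_l^2d_l^2}{d_l^2+\kappa},\\
\kappa P(\kappa)=e_0^2+\sum_{l=1}^r\frac{\kappa(d_lb_l+e_l)^2}{d_l^2+\kappa}.
\end{gathered}\tag{9}
$$

**Lemma 3.** *If two candidates both have criterion (7) at most $H$, where $H\ge1$, then $|\theta-\theta'|\le CH^2\tau$.*

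*Proof.* Primes refer to the second candidate. Define

$$
F(\kappa)=(T-T')^2+(\kappa P-\kappa P')(Q-Q').
$$

By (6), $F(\kappa_j)=-\det\{W(A;u_j,v_j)-W(A';u_j,v_j)\}$. Let $\bar d$ now denote the larger of the two values from Step 3, and compute $D_1,D_2$ from it. Since $\bar d\le\Lambda\le\sqrt{N\vee K}$,

$$
|F(\kappa_j)|\le8H^2D_1^2D_2^2\le CH^2\Big(1+\frac{\bar d^2}{N\wedge K}\Big). \tag{10}
$$

List the $d_l^2$ and $d_l'^2$ as $\lambda_1,\dots,\lambda_{2r}$. By (9), each of $T$, $\kappa P$ and $Q$ is a constant plus multiples of the $(\kappa+d_l^2)^{-1}$. With $h_l=d_lb_l+e_l$, the respective coefficients are

$$
-a_ld_l^2h_l,\qquad -d_l^2h_l^2,\qquad a_l^2d_l^2 .
$$

The square of the first plus the product of the other two is zero. The same holds for the second candidate. Thus, when $F$ is expanded, all terms containing the same index twice cancel. It follows that

$$
F(\kappa)=\frac{\pi(\kappa)}{\prod_{l=1}^{2r}(\kappa+\lambda_l)}
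$$

for a polynomial $\pi$ of degree at most $2r$. This remains true when some $\lambda_l$ coincide.

The $2r+1$ nodes $\kappa_j$ have modulus $O(\Lambda^2)$ and separation at least $2\Lambda^2$, and $\tau^2\le\Lambda^2$. Lagrange interpolation gives $|\pi(\tau^2)|\le C\max_j|\pi(\kappa_j)|$. Hence

$$
|F(\tau^2)|\le C\max_j|F(\kappa_j)|\prod_{l=1}^{2r}\frac{\lambda_l+\Lambda^2}{\lambda_l+\tau^2}.
$$

Each factor is at most $\Lambda^2/\tau^2$, and the factor with the largest $\lambda_l$ is at most $2\Lambda^2/\bar d^2$. Using (10), $\bar d\ge\tau$ and then (3),

$$
|F(\tau^2)|\le CH^2\Big\{\frac{\Lambda^{4r}}{\tau^{4r}}+\frac{\Lambda^{4r}}{(N\wedge K)\tau^{4r-2}}\Big\}\le CH^2\tau^2 .
$$

At $\kappa=\tau^2$, (9) gives

$$
|T-\theta|\le2H^2\tau,\qquad 0\le Q\le H^2,\qquad 0\le\kappa P\le4H^2\tau^2,
$$

and likewise for the second candidate. So $(T-T')^2\le|F(\tau^2)|+4H^4\tau^2$, and the lemma follows. ∎

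**Proposition 1.** *In (5), let $\|a\|,\|b\|\le B$ for a fixed $B$, and let $N\wedge K\to\infty$. Then $\tilde\theta-\theta=O_p(\sigma\Lambda+\|e\|)$. If also $\|e\|\le B\sigma\tau$, then $\hat\theta-\theta=O_p(\sigma\tau)$.*

*Proof.* By scale equivariance, take $\sigma=1$. Formula (9) and Lemma 1 give, for any candidate,

$$
|T(\kappa_1)-\theta|\le C\|a\|(\Lambda\|b\|+\|e\|).
$$

Apply this to $A/\hat\sigma$. Expanding the product shows that $\phi_1\phi_2\le C(\Lambda+\|e\|)$, so Lemma 2 proves the first claim.

For the second, consider the candidate $(\theta/\hat\sigma,a,b,e/\hat\sigma,S/\hat\sigma)$. When $1/2\le\hat\sigma\le2$, it satisfies $\phi_k\le CD_k$. Its criterion is thus $O_p(1)$ by Lemma 2, and so is that of the selected candidate. Lemma 3 completes the proof. ∎

The estimators do not use $B$. Proposition 1 therefore also applies conditionally when the bounds on $\|a\|$, $\|b\|$ and $\|e\|/(\sigma\tau)$ are $O_p(1)$.

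### A.2 Upper Bounds

*Proof of the upper bound in Theorem 2.* Rotate $x$ and $w$ to the coordinate directions numbered $0$. Project each of these directions orthogonally off the corresponding space of $\Gamma$, and rescale the result to have leading coordinate $1$. This gives

$$
(1,-a^T)\Gamma=0,\qquad \Gamma(1,-b^T)^T=0,\qquad \|a\|,\|b\|\le1/c_0 .
$$

So (5) holds with $S=\Gamma_{11}$, $e=0$ and target $\sqrt{nM}\,\theta$. Apply Proposition 1. ∎

**Lemma 4.** *In Step 2 of Section 2.2, condition on the earlier folds. With probability tending to one, $\dim\mathcal L^\perp\asymp n$, and there is a vector $\ell^*$ that satisfies the constraints on $\ell$, together with $\sum_i\ell_i^*\xi_i=0$ and*

$$
(qn)^{-1/2}\le\|\ell\|\le\|\ell^*\|\le Cn^{-1/2}.
$$

*Proof.* We have $\mathcal Q\subset\mathbb B$. By (C3), on an enlarged probability space we can mark each subject with probability $c_0|\mathcal Q|/|\mathbb B|$, independently of the $(X_i,\xi_i)$, in the following way. Given all marks and all $(X_i,\xi_i)$, the marked $Z_i$ are i.i.d. uniform on $\mathcal Q$. The number $n_0$ of marked subjects in the fold is of order $n$ with probability tending to one. The partition has $J\le2n^{7/8}$ pieces, so $\dim\mathcal L=o(n)$ and $\dim\mathcal L^\perp\asymp n$.

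Let $\varphi=(\varphi_1,\dots,\varphi_d)^T$ be an orthonormal basis, under the uniform law on $\mathcal Q$, of the mean-zero functions in $\mathcal U$. Then $d\le(q+1)J$. The Legendre basis on each piece shows that $\|\varphi(\mathbf z)\|^2\le(1+3q)J$. Let $\Phi$ have rows $\varphi(Z_i)^T$ for the marked subjects.

For a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$ and with total mean $n_0I$, the smallest eigenvalue is below $n_0/2$ with probability at most $de^{-n_0/(8R)}$ (Tropp, 2012). Hence $\Phi^T\Phi\succeq(n_0/2)I$ with probability tending to one.

Let $\Pi$ project onto the span of $\mathbf 1$ and the columns of $X$ and $\xi$, restricted to the marked subjects. Conditional independence gives $E\|\Pi\Phi\|_F^2\le(p+r+1)d=o(n)$. Thus $\Sigma=\Phi^T(I-\Pi)\Phi\succeq(n_0/4)I$ with probability tending to one.

Set $\ell^*=(I-\Pi)\Phi\Sigma^{-1}\Theta(\varphi)$ on the marked subjects, and zero elsewhere. Since $\Theta(1)=0$, all constraints hold. By Bessel's inequality,

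$$
\|\ell^*\|^2\le4\|\Theta(\varphi)\|^2/n_0\le C/n.
$$

Finally, taking $h$ to be the $k$th coordinate gives $\sum_i\ell_iZ_{ik}=1$, so $\|\ell\|\ge(qn)^{-1/2}$. ∎

*Proof of Theorem 1(i).* The definitions and $M\le n^3$ give

$$
n^{-7/4}\vee(nM)^{-1/2}\le\delta\le(nM)^{-1/4}. \tag{11}
$$

If $K_*<M$, then $K_*^{-\nu}=\delta$. In all cases $K_*\to\infty$. The reduced matrix has $N\asymp n$ and $K\asymp K_*$, so $\tau(N,K)\asymp\sqrt{nM}\,\delta$.

Fix a fold and a functional $\Theta$. Choose $h\in\mathcal U$ and put $\epsilon=\sup_{\mathcal Q}|f-h|$. Let $\boldsymbol\eta$ be the matrix of the retained individual curves, and let $\Gamma=O_1^T\boldsymbol\eta O_2$. Given the earlier folds and all $(X_i,Z_i,\xi_i)$, the matrix $Y$ has i.i.d. Gaussian errors. Its mean is the sum of three terms:

- $\sqrt M\,\Theta(h)/\|\ell\|$ in entry $(0,0)$;
- a vector of norm at most $\sqrt{nM}\,\epsilon$ in column $0$;
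- the matrix $\Gamma$, of rank at most $r$.

The varying coefficients disappear because $O_1^TX=0$.

Since $\ell^*-\ell\in\mathcal L^\perp$, we can write $\ell^*/\|\ell\|=O_1(1,-a^T)^T$. Lemma 4 gives $\|a\|\le C$ and $(1,-a^T)\Gamma=0$.

By (C2), there is $w\in\mathbb R^M$ with $\mathbf 1^Tw=\sqrt M$, $\|w\|\le1/c_0$ and $\boldsymbol\eta w=0$. Write $O_2^Tw=(1,-b^T)^T$. Then $\|b\|\le1/c_0$, and

$$
\|\Gamma(1,-b^T)^T\|\le\|\boldsymbol\eta(I-O_2O_2^T)\|_F/c_0=O_p(\sqrt{nM}\,\delta).
$$

The last bound is trivial if $K_*=M$. Otherwise it follows from Taylor's theorem and (C5).

These two relations put the mean of $Y$ in the form (5), with $S=\Gamma_{11}$ and

$$
\|e\|=O_p\{\sqrt{nM}(\delta+\epsilon)\},\qquad
\|\ell\|M^{-1/2}\theta=\Theta(f)+O_p(\delta+\epsilon).
$$

By Proposition 1, the pilot estimates $\Theta(f)$ with error $O_p\{(nM)^{-1/4}+\epsilon\}$. If $\epsilon=O_p(\delta)$, the refined estimator has error $O_p(\delta)$.

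By (C4), $|\dot g(t^*)|\ge c_0$ for some $|t^*|\le1/2$. Some $\omega\in\Omega$ is supported within $c_0/(2L)$ of $t^*\beta$, and its vector (8) has length at least $c_0/2$. All vectors (8) are parallel to $\beta$, and $\beta_1\ge c_0$. Step 4 therefore transfers these error rates to $\hat\beta^{(t)}$.

It remains to bound $\epsilon$. For $t=0$, Taylor's theorem allows $\epsilon\le Cn^{-1/q}$. For $t\ge1$, the index $\mathbf z^T\beta$ varies on a slab by at most $2n^{-7/8}+2\sqrt q\,\|\hat\beta^{(t-1)}-\beta\|$. Linearizing $g$ on each slab allows

$$
\epsilon\le C\{n^{-7/4}+\|\hat\beta^{(t-1)}-\beta\|^2\}.
$$

By induction and (11),

$$
\|\hat\beta^{(t)}-\beta\|=O_p\{n^{-2^t/q}+(nM)^{-1/4}\},\qquad t\le t_0.
$$

Since $2^{t_0}\ge q$, the last fold has $\epsilon=O_p\{n^{-7/4}+(nM)^{-1/2}\}=O_p(\delta)$. This proves the claim. ∎

### A.3 Lower Bounds

We use the Gaussian case of Theorem 3.6 in the arXiv version of Abbe & Boix-Adserà (2020).

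**Lemma 5 (information percolation).** *Give the vertices of a finite graph independent uniform signs $\varsigma_v$. On each edge $e=\{v,v'\}$, observe $Y_e=\mu_e\varsigma_v\varsigma_{v'}+N(0,1)$, with known $\mu_e$ and independent errors. Then, for any two vertices $v,v'$, the quantity $E\{E(\varsigma_v\varsigma_{v'}\mid Y)^2\}$ is at most the probability that they are connected when each edge is kept independently with probability $E\tanh^2(\mu_eY_e)$.*

Because $\tanh^2x\le1\wedge x^2$, the last probability is at most $1\wedge2\mu_e^2$. A global sign change leaves the observations unchanged, so one vertex may be given the known sign $+1$.

*Proof of Theorem 1(ii). The construction.* Take $\sigma=1$, constant $X_i$, $\alpha=0$, $g(t)=t$, and $Z_i$ uniform on $\mathbb B$. Write $x_i=Z_{i2}$. Let $\delta_1=c_1\delta$, with $c_1$ small. For a sign $\varsigma$, put

$$
\beta_\varsigma=\big((1-\delta_1^2)^{1/2},\,-\varsigma\delta_1,\,0,\dots,0\big)^T .
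$$

Let $k=\lfloor K_*/(2r)\rfloor$. Choose $rk$ disjoint blocks, each of $m_0=\lfloor M/(rk)\rfloor\ge2$ consecutive grid points. Fix a smooth function $\chi$ that is supported in $[0,1]$, odd about $1/2$ and positive on $(0,1/2)$. Place a rescaled copy $\chi_{lj}$, $l\le r$, $j\le k$, on the interval of length $m_0/M$ centered on each block. Normalize it so that $\|\chi_{lj}\|_M^2=1/k$.

The normalizing factor is bounded, because the midpoint averages of $\chi^2$ are bounded below over $m_0\ge2$. Each $\chi_{lj}$ has grid mean zero. For signs $v_{lj}$, the functions $V_l=\sum_jv_{lj}\chi_{lj}$ and the constant $1$ are thus orthonormal on the grid. Moreover $\|V_l\|_{C^\nu}\le CK_*^\nu$ if $\nu>0$.

Let $R\ge1$ be a large constant. Put $U_{i0}=x_i$ and $U_{il}=R\rho_{il}u_{il}$ for $1\le l\le r$. Here the $\rho_{il}$ are standard exponential and the $u_{il}$ are uniform signs, all independent of each other and of the $Z_i$. Define a closed loop of functions by

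$$
f_0=f_{r+1}=\varsigma,\qquad f_l=RV_l\quad(1\le l\le r),
$$

and set

$$
\eta_i=\delta_1\sum_{l=0}^rU_{il}(f_l-f_{l+1})
=\sum_{l=1}^r\delta_1(U_{il}-x_i)(f_l-f_{l+1}). \tag{12}
$$

The second equality holds because the differences around the loop sum to zero. It gives (2), with $\xi_{il}=\delta_1(U_{il}-x_i)$ and $\psi_l=f_l-f_{l+1}$.

*Membership in $\mathcal P$.* Fix $\varsigma$ and the $v_{lj}$. The function $1+\varsigma R^{-1}\sum_lV_l$ has grid inner product $\varsigma$ with every $f_l$. It is therefore orthogonal to every $\psi_l$, and its inner product with $1$ is $1$. The distance in (C2) is thus at least $(1+r/R^2)^{-1/2}$.

The conditional density of $\xi_i$ given $Z_i$ is a product of Laplace densities. It changes by a factor of at most $\exp(2r\sqrt q/R)$ as $Z_i$ varies. By Bayes' formula, the density of $Z_i$ given $\xi_i$ is at least $\exp(-2r\sqrt q/R)$ times the uniform density. A large $R$ therefore gives (C2) and (C3).

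Since $\delta K_*^\nu\le1$, a small $c_1$ gives (C5). Conditions (C1) and (C4) hold for large $n$.

*Reduction to a graph.* Put independent uniform priors on $\varsigma$ and the $v_{lj}$. In the response, the term $\varsigma\delta_1x_i$ in (12) cancels the change in the index:

$$
y_i-(1-\delta_1^2)^{1/2}Z_{i1}
=\delta_1R\sum_{l=1}^r(U_{il}-U_{i,l-1})V_l-\varsigma\delta_1U_{ir}+\varepsilon_i .
$$

Condition on all $Z_i$ and reveal all $\rho_{il}$. The coordinates along the $\chi_{lj}$ and along the constant are sufficient. They are

$$
\delta_1R\sqrt{M/k}\,(U_{il}-U_{i,l-1})v_{lj}+N(0,1),\qquad
-\delta_1\sqrt M\,\varsigma U_{ir}+N(0,1).
$$

Give the statistician more information by revealing the two summands of each coordinate of the first kind separately, with independent $N(0,1/2)$ errors. For each $j$, the $n$ observations involving $x_iv_{1j}$ can be merged by sufficiency.

This is the experiment of Lemma 5 on the layered graph

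$$
o\ -\ \{v_{1j}\}\ -\ \{u_{i1}\}\ -\ \{v_{2j}\}\ -\ \cdots\ -\ \{v_{rj}\}\ -\ \{u_{ir}\}\ -\ \varsigma,
$$

where $o$ has sign $+1$ and consecutive layers are completely joined. Put $\lambda=2qR^4nM\delta_1^2$. The values $\mu_e^2$ are at most

- $\lambda/k$ on an edge at $o$;
- $\lambda\rho_{il}^2/(nk)$ on an edge between $u_{il}$ and a $v$-vertex;
- $\lambda\rho_{ir}^2/n$ on the edge between $u_{ir}$ and $\varsigma$.

*Counting paths.* A self-avoiding path from $o$ to $\varsigma$ alternates between $v$-vertices and $u$-vertices. It contains $h$ of each, for some $h\ge r$. There are at most $(4nk)^h$ such paths, and each has $2h-1$ interior edges.

For the final edge, use $1\wedge(2\lambda\rho^2/n)\le2(1+\rho^2)(1\wedge\lambda/n)$. Every $u$-vertex lies on two edges of the path, so averaging over its $\rho$ contributes at most $E\rho^2(1+\rho^2)=26$. Lemma 5 and the union bound give

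$$
\begin{aligned}
E\{E(\varsigma\mid\text{data})^2\}
&\le\sum_{h\ge r}(104nk)^h\,2^{2h+1}\Big(\frac{\lambda}{nk}\Big)^{2h-1}
\Big(1\wedge\frac\lambda k\Big)\Big(1\wedge\frac\lambda n\Big)\\
&\le2\min(\lambda,n,k)\sum_{h\ge r}\Big(\frac{416\lambda^2}{nk}\Big)^h .
\end{aligned}\tag{13}
$$

Let $\tau=\tau(n,k)$. Since $k\asymp K_*$, we have $\lambda\le Cc_1^2\tau^2$. Definition (3) gives

$$
\tau^4\le nk,\qquad \min(\tau^2,n,k)\,\{\tau^4/(nk)\}^r=1 .
$$

For small $c_1$, (13) is therefore at most $1/25$. Every guess of $\varsigma$ is then wrong with probability at least $(1-1/5)/2=2/5$.

Since $\|\beta_+-\beta_-\|=2\delta_1$, an estimate with error less than $\delta_1$ determines $\varsigma$. So every estimator has error at least $\delta_1$, with probability at least $2/5$, under some member of $\mathcal P$. ∎

*Proof of the lower bound in Theorem 2.* Rescale so that $\sigma=1$, and rotate the columns so that $w=\mathbf 1$. Use the same construction with $K_*=M$, the given $x_i$, $\theta=-\varsigma\delta_1$, and $\Gamma_{im}=\eta_i(s_m)$. The derivation of (13) used only $\sum_ix_i^2\le qn$, so it applies with $q=1$.

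The row space condition was verified above. The column space lies in the span of the vectors $U_{\cdot l}-x$. The Gram matrix of $(x,U_{\cdot1},\dots,U_{\cdot r})/\sqrt n$ converges in probability to $\operatorname{diag}(1,2R^2,\dots,2R^2)$. So the distance of $x/\sqrt n$ from this span converges to $\{1+r/(2R^2)\}^{-1/2}$, which exceeds $c_0$ for large $R$. The prior thus gives the parameter class probability $1-o(1)$, and the worst-case error probability is at least $2/5-o(1)$. ∎

### A.4 Proof of Corollary 1

By Theorem 1, uniform root-$n$ consistency is possible exactly when $\delta\lesssim n^{-1/2}$. Put $K_0=M\wedge n^{1/(2\nu)}$, with $K_0=M$ if $\nu=0$. We claim that this condition is equivalent to $\tau(n,K_0)^2\lesssim M$.

If $\delta\lesssim n^{-1/2}$, then $K_*\gtrsim K_0$, so $\tau(n,K_0)\lesssim\tau(n,K_*)\lesssim\sqrt M$. Conversely, suppose that $\tau(n,K_0)^2\lesssim M$. If $K_*\le K_0$, monotonicity of $\tau$ gives $\delta\lesssim n^{-1/2}$. If $K_*>K_0$, then $\delta\le K_*^{-\nu}\le n^{-1/2}$.

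By (3), $\tau(n,M)^2\lesssim M$ exactly when $M\gtrsim n^{r/(r+1)}$. Also $\tau(n,K)^2=n^{1/2}K^{(r-1)/(2r)}$ for $K\le n^{r/(r+1)}$, while for larger $K$ both sides are at least $n^{r/(r+1)}$. The threshold exponent is thus $r/(r+1)$ if $\nu=0$, and

$$
\min\Big\{\frac r{r+1},\ \frac12+\frac{r-1}{4r\nu}\Big\}
$$

otherwise. In both cases it equals $\gamma$. ∎
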